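\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{\LARGE\bf Global Data-Driven Control with Input Constraints:\\ The Exact Noise Threshold and the Role of Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much worst-case noise a bounded input can tolerate, from every initial state, when a discrete-time linear plant is unknown and its state is measured. For a known plant we give an explicit threshold, which is positive exactly when the plant is stabilizable and has no pole outside the unit circle. We then construct one randomized controller that reaches this threshold without knowing the plant or the noise bound. For each plant, with probability one, it keeps the state bounded for all initial states and all disturbances whose bound is below the threshold. It also meets a prescribed worst-case average LQR cost, provided this cost exceeds the known-model optimum. A deterministic controller that knows the noise bound reaches a fraction of the threshold that depends only on the dimensions. No deterministic controller reaches the full threshold for all plants, even with one input and four states. The results concern what is achievable, and we do not claim computational efficiency.
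\end{abstract}

\section{INTRODUCTION}

Input constraints limit which plants can be controlled from every initial state. A known linear plant is globally stabilizable with bounded inputs if and only if it is stabilizable and has no exponentially unstable mode \cite{ssy,yss}. This class contains chains of integrators and undamped structures, and it allows repeated poles on the unit circle. Sufficiently small persistent disturbances can also be rejected \cite{saberi}. The corresponding controllers use the exact model.

Robust data-driven control replaces the model by the set of plants consistent with noisy measurements \cite{waarde}. Receding-horizon versions enforce input constraints and refine this set during execution \cite{xie,zheng}. In particular, Zheng and Sznaier \cite{zheng} use all execution data for the input-constrained linear quadratic regulator (LQR) with $\ell_\infty$-bounded noise. Their global guarantee is stated for Schur stable plants. For other plants, the region of attraction is defined implicitly by a feasibility problem. This leaves two questions. Which unknown plants can be controlled globally from execution data? How much conservatism is unavoidable?

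Poles on the unit circle are the obstacle. If such a plant is interior to the consistency set, that set also contains exponentially unstable plants, so no design valid for the whole set is global. Adaptive methods that discard falsified models or controllers \cite{martensson,sokolov,ho} face a related difficulty. They rely on each controller working on a neighborhood of its model, whereas here the required accuracy increases with the state. Classical global results on adaptive control with saturation mostly concern stable or type-one plants \cite{feng,chaoui}. The closest recent works \cite{siriya,lei} obtain global guarantees for stochastic noise, which can be averaged out. Worst-case noise can imitate a model error forever.

This paper answers both questions, with no restriction on the Jordan structure. Its contributions are:
\begin{enumerate}
\item An explicit noise threshold $\eps^*(A,B)$. With a known model, the state can be kept bounded globally below it, and cannot above it.
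\item A deterministic controller that uses the noise bound $\eps$ but no model, and keeps the state bounded whenever $\eps<c\,\eps^*$. Here $c>0$ depends only on the dimensions.
\item The main result: a randomized controller that does so for every $\eps<\eps^*$, and meets any prescribed worst-case cost level above the known-model optimum. Its null set of failures depends only on the plant, so the disturbance may know all random choices in advance.
\item A proof that no deterministic controller works for all plants with $\eps<\eps^*$, already for one input, four states and $\ell_\infty$-bounded noise.
\end{enumerate}

We borrow several ideas. Cayley--Hamilton identities and volume doubling were used to predict marginally stable systems in \cite{ghai}. Averaged support functions describe the reachable sets of oscillators in \cite{fedorov}. The distinction between disturbances that compete with the input and those that do not appears in \cite{saberi}. We also use the explore-or-exploit principle \cite{kearns}, barycentric spanners \cite{awerbuch} and the sampling of plausible models \cite{thompson}. The lower bound is in the spirit of Schmidt's games \cite{schmidt}.

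Section~\ref{sec:prelim} collects preliminaries and states the problem. Sections~\ref{sec:model} and~\ref{sec:data} treat known and unknown plants. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} lists what remains open.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Notations}
Fix norms on $\R^n$ and $\R^m$, both written $\|\cdot\|$, with unit balls $W$ and $U$. The setting of \cite{zheng} is $m=1$ with $\ell_\infty$-norms. We write $d=n+m$, $\theta=[A\ B]$ and $z=(x,u)\in\R^d$. The unit vectors are $e_i$, the spectral radius is $\rho(A)$, and $h_S$ is the support function of a set $S$. Sums of sets are Minkowski sums.

If $\rho(A)\le1$, then $\R^n=X_{\rm c}\oplus X_{\rm s}$, where the two $A$-invariant subspaces correspond to the eigenvalues on and inside the unit circle. We write $x=x^{\rm c}+x^{\rm s}$ accordingly. The letter $C$ denotes constants that may change from line to line. They never depend on time or on the disturbance sequence.

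\subsection{Reachable Sets}
For a compact, convex, symmetric set $S$, let $S_t=\sum_{k<t}A^kS$. Denote this set by $\cU_t$ when $S=BU$ and by $\cW_t$ when $S=W$. For $\eps>0$ and $t\ge1$, define the convex body
\[
\cR_t=(\cU_t+\eps\cW_t)\times U .
\]
All these sets increase with $t$.

\begin{lemma}\label{lem:reach}
Let $\rho(A)\le1$.
\begin{enumerate}
\item $A^{nLt}S_t\subseteq(2^n/L)\,S_{nLt}$ for all integers $t,L\ge1$.
\item There is $\kappa\geq1$ with $\cR_{2t}\subseteq\kappa\cR_t$ for all $t\ge1$.
\item If $(A,B)$ is stabilizable, every $x\in X_{\rm c}$ belongs to $\cU_t$ for $t\ge C(1+\|x\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=A^t$ have eigenvalues $\lambda_1,\dots,\lambda_n$, and consider the real monic polynomial
\[
\prod_{i=1}^n\Big(s^L-\frac1L\sum_{j=1}^L\lambda_i^js^{L-j}\Big).
\]
Its $i$th factor vanishes at $\lambda_i$, so it annihilates $F$. The non-leading coefficients of each factor have $\ell_\infty$-norm at most $1/L$ and $\ell_1$-norm at most $1$. Expanding the product gives
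\begin{equation}\label{eq:ch}
F^{nL}=\sum_{j<nL}c_jF^j,\qquad |c_j|\le2^n/L .
\end{equation}
Since $\sum_{j<nL}F^jS_t=S_{nLt}$, part 1 follows.

With $L=1$, we get $S_{(n+1)j}=S_{nj}+A^{nj}S_j\subseteq(1+2^n)S_{nj}$. A bounded number of applications, with $S=BU+\eps W$, gives part 2 for large $t$. The remaining $t$ are covered because $0$ is interior to $\cR_1$.

For part 3, $X_{\rm c}$ lies in the controllable subspace, so $x\in C\|x\|\cU_n$. Apply \eqref{eq:ch} to the inverse of $A^n$ on $X_{\rm c}$. This gives $x=\sum_{j=1}^{nL}c_j'A^{nj}x$ with $|c_j'|\le2^n/L$. Hence $x\in(C\|x\|/L)\,\cU_{n(nL+1)}$, and it suffices to take $L\ge C\|x\|$.
\end{proof}

\subsection{Problem Formulation}
Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\quad \|u_k\|\le1,\quad\|w_k\|\le\eps ,
\end{equation}
with $\eps>0$. A controller chooses $u_k\in U$ from $x_0,\dots,x_k$. No distribution is assumed for $w$, so we bound the average LQR cost on every trajectory:
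\[
J(z)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\big(x_k^TQx_k+u_k^TRu_k\big),\quad Q,R\succeq0 .
\]
On bounded sequences, $J$ is convex, even, shift invariant and bounded on bounded sets. It vanishes at $0$, and it is unchanged by adding a sequence that tends to zero. We use only these properties, so all results also hold for the ultimate bound $J(z)=\limsup_k\|x_k\|$.

Let $\gamma\in(0,\infty]$. A controller \emph{solves} $(\theta,\eps,\gamma)$ if, for every $x_0$ and every disturbance in \eqref{eq:plant}, the trajectory is bounded and $J(z)\le\gamma$. For $\gamma=\infty$, only boundedness is required.

Let $J^*(\theta,\eps)$ be the infimum of $\sup_wJ(z)$, for $x_0=0$, over all controllers whose trajectories from the origin are each bounded. These controllers may be nonlinear and may depend on $\theta$.

\begin{problem}\label{prob}
Given $\gamma$, find a controller that does not depend on $\theta$ and solves $(\theta,\eps,\gamma)$ whenever a controller designed for $\theta$ does.
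\end{problem}

No training data and no bound on $\theta$ are assumed.

\section{Model-Based Constrained Control}\label{sec:model}

We first settle the known-model case, which is the benchmark for Problem~\ref{prob}. Let $\rho(A)\le1$. Let $\cP$ be spanned by the real and imaginary parts of the eigenvectors of $A^T$ whose eigenvalues lie on the unit circle. For $p\in\cP$ and $k\in\mathbb Z$, put $p_k=(A^T)^kp\in\cP$ and
\begin{align*}
\bar h_U(p)&=\lim_{T\to\infty}\frac1T\sum_{0\le k<T}h_U(B^Tp_k),\\
\bar h_W(p)&=\lim_{T\to\infty}\frac1T\sum_{0\le k<T}h_W(p_k).
\end{align*}
The powers of $A^T$ on $\cP$ are dense in a compact group, and these limits are Haar integrals over that group. Thus they exist uniformly on bounded sets, and they are unchanged when $k$ is shifted or reversed. Define
\begin{equation}\label{eq:threshold}
\eps^*(\theta)=\min_{p\in\cP\setminus\{0\}}\frac{\bar h_U(p)}{\bar h_W(p)} .
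\end{equation}
We set $\eps^*=\infty$ if $\rho(A)<1$ and $\eps^*=0$ if $\rho(A)>1$.

\begin{theorem}\label{thm:model}
The threshold has the following properties:
\begin{enumerate}
\item $\eps^*>0$ if and only if $\rho(A)\le1$ and $(A,B)$ is stabilizable.
\item If $\eps>\eps^*$, no controller solves $(\theta,\eps,\infty)$.
\item If $\eps<\eps^*$, some controller keeps all trajectories from the origin in one bounded set.
\end{enumerate}
\end{theorem}

\begin{proof}
We take the three claims in order.

\noindent\textbf{Positivity:} We have $\bar h_U(p)=0$ if and only if $B^Tp_k=0$ for all $k$. Such a nonzero $p\in\cP$ exists exactly when a mode on the unit circle is uncontrollable.

\noindent\textbf{Necessity:} If $\rho(A)>1$, an unstable mode with a large initial value diverges under every bounded input. Otherwise, let $p$ attain \eqref{eq:threshold}, and let $w_k$ maximize $p_{-k-1}^Tw$ over $\eps W$. Then
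\[
p_{-k-1}^Tx_{k+1}-p_{-k}^Tx_k\ge\eps h_W(p_{-k-1})-h_U(B^Tp_{-k-1}).
\]
The right side has positive mean and $p_{-k}$ is bounded. Hence $x_k$ is unbounded.

\noindent\textbf{Sufficiency:} Let $\nu(x)$ be the infimum of $\sum_k\|u_k\|$ over finite, unconstrained input sequences that steer $x$ into $X_{\rm s}$ without noise. By stabilizability, $\nu$ is a finite seminorm. We claim that it vanishes on $\cP^\perp$.

Otherwise, the Hahn--Banach theorem gives $p\notin\cP$ with $|p^Tx|\le\nu(x)$ for all $x$. This $p$ lies in $X_{\rm s}^\perp$, where $A^T$ is invertible, so $p_{-k}=(A^T)^{-k}p$ is defined. The state $-A^{-k}(Bu)^{\rm c}$ is steered into $X_{\rm s}$ by the single input $u$ at time $k-1$. Therefore $|p_{-k}^TBu|\le\|u\|$ for all $k\ge1$. The pair $(B^T,A^T)$ is observable on $X_{\rm s}^\perp$, so $p_{-k}$ is bounded. By the Jordan form, $p\in\cP$, a contradiction.

Now choose $\alpha<1$ with $\eps<\alpha\eps^*$. For $T$ large and all $p\in\cP$,
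\[
\eps\sum_{k=T}^{2T-1}h_W(p_k)\le\alpha\sum_{k=0}^{T-1}h_U(B^Tp_k).
\]
Equivalently, $\eps A^{T}\cW_T\subseteq\alpha\cU_T+\cP^\perp$, where in this formula $A^T$ is the $T$th power of $A$. Split time into blocks of length $T$. The disturbances of one block are known at its end. During the next block, inputs in $\alpha U$ reduce their effect to a residual in a fixed bounded subset of $\cP^\perp$.

For each vector of a basis of $\cP^\perp$, choose a finite input sequence of small $\ell_1$-norm that steers it into $X_{\rm s}$. Apply the corresponding linear combination to each residual. If the norms are small enough, these overlapping corrections always sum to a point of $(1-\alpha)U$. The contribution of each block to the state is uniformly bounded and, after a fixed delay, decays exponentially. Superposition completes the proof.
\end{proof}

The next two lemmas supply spare input authority and use it to undo an arbitrary past.

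\begin{lemma}\label{lem:margin}
Let $\eps<\eps^*$ and $J^*(\theta,\eps)<\gamma$. There are $\eps_1\in(\eps,\eps^*)$, $\alpha<1$ and a controller $\pi$ with inputs in $\alpha U$ whose trajectories from the origin, under disturbances bounded by $\eps_1$, are uniformly bounded and satisfy $J\le\gamma$.
\end{lemma}

\begin{proof}
When $\theta$ is known, controllers can be viewed as causal maps from past disturbances to inputs. Take one with bounded trajectories and $J\le\gamma_0<\gamma$. There is a finite disturbance prefix after which all continuations share a common bound. Otherwise, repeatedly extending a prefix would produce an unbounded trajectory. Let $\tilde z(w)$ be the continuation under $w$. Then $z^0(w)=(\tilde z(w)-\tilde z(-w))/2$ is a causal, admissible response to $w$ from the origin. It is uniformly bounded and has $J\le\gamma_0$.

Fix $\eps'\in(\eps,\eps^*)$, and let $z^1$ be the response given by Theorem~\ref{thm:model} for $\eps'$. With $\eps_s=(1-s)\eps+s\eps'$, the response
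\[
(1-s)\,z^0(\eps w/\eps_s)+s\,z^1(\eps'w/\eps_s)
\]
handles disturbances bounded by $\eps_s$. By convexity, it has $J\le\gamma$ for small $s>0$. Scale its disturbances, states and inputs by $\alpha\in(\eps/\eps_s,1)$, and set $\eps_1=\alpha\eps_s$.
\end{proof}

\begin{lemma}\label{lem:return}
Let $\rho(A)\le1$, and let $\pi$ have inputs in $\alpha U$, $\alpha<1$, for disturbances bounded by $\eps_1$. Put $\Lambda=2n\lceil2^{n+1}/(1-\alpha)\rceil+2$. Suppose that $x_0^{\rm c}\in\cU_t$ and that arbitrary inputs in $U$ were applied before time $t$. Then a controller that knows $\theta$ can continue so that, for all disturbances bounded by $\eps_1$ and all $k\ge t$,
\begin{equation}\label{eq:return}
z_k=z_k^\pi+(A^kx_0^{\rm s},0)+\zeta_k .
\end{equation}
Here $z^\pi$ is the response of $\pi$ to the same disturbances from the origin, $\zeta_k\in2\cU_{\Lambda t}\times U$, and $\zeta_k=0$ for $k\ge\Lambda t$.
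\end{lemma}

\begin{proof}
The vector $\xi=x_t-x_t^\pi-A^tx_0^{\rm s}$ lies in $A^t\cU_t+2\cU_t\subseteq2\cU_{2t}$. Take $L=\lceil2^{n+1}/(1-\alpha)\rceil$. By Lemma~\ref{lem:reach}, inputs in $(1-\alpha)U$ steer $\xi$ to zero in $2nLt$ steps. After $j$ of these steps, the state is in $2A^j\cU_{2t}+\cU_j\subseteq2\cU_{\Lambda t}$. Add these inputs to those of $\pi$.
\end{proof}

\begin{corollary}\label{cor:model}
With a known model, $(\theta,\eps,\gamma)$ is solvable if $\eps<\eps^*$ and $\gamma>J^*$. It is not solvable if $\eps>\eps^*$ or $\gamma<J^*$.
\end{corollary}

\begin{proof}
For the first claim, wait until $x_0^{\rm c}\in\cU_t$ and apply Lemmas~\ref{lem:margin} and~\ref{lem:return}. The second follows from Theorem~\ref{thm:model} and the definition of $J^*$.
\end{proof}

\section{Data-Driven Constrained Control}\label{sec:data}

We now let $\theta$ be unknown. Lemma~\ref{lem:return} shows that $t$ steps of arbitrary inputs can be undone by time $\Lambda t$, within a fixed multiple of $\cR_t$. A model therefore needs to be accurate only on that set. This section compares the accuracy required with the accuracy that data provide.

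\subsection{Consistency Set and Data Hull}
A sample is a pair $(z,x_+)$ with $\|x_+-\theta z\|\le\eps$. The consistency set of a finite record contains all matrices that satisfy these inequalities. The \emph{data hull} $H$ is the convex hull of the recorded points $\pm z$, and $\|\cdot\|_H$ is its gauge. Every consistent $\hat\theta$ satisfies
\begin{equation}\label{eq:error}
\|(\hat\theta-\theta)z\|\le2\eps\|z\|_H .
\end{equation}
Suppose that the record spans $\R^d$. Let the columns of $Z$ be $d$ recorded points that maximize $D=|\det Z|$, and put $|z|_Z=\|Z^{-1}z\|_\infty$. By Cramer's rule, recorded points have $|z|_Z\le1$, and recording a new point $z$ multiplies $D$ by at least $|z|_Z$. Hence
\begin{equation}\label{eq:spanner}
|z|_Z\le\|z\|_H\le d\,|z|_Z,\qquad \frac{2^d}{d!}D\le\vol H\le2^dD .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $M>d$. Suppose that each point of an infinite sequence $z^{(j)}$ lies outside $M$ times the hull of its predecessors. Then $\max_{i\le j}\|z^{(i)}\|_2\ge c_0(M/d)^{j/d}$ for some $c_0>0$ and all large $j$.
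\end{lemma}

\begin{proof}
The span of the points eventually stops growing, at some dimension $d'\le d$. Define $Z$ and $D$ within this span. By \eqref{eq:spanner}, each later point multiplies $D$ by more than $M/d$. On the other hand, $D\le C\max_{i\le j}\|z^{(i)}\|_2^{d'}$.
\end{proof}

\subsection{A Deterministic Controller}
Define
\[
\Lambda=n2^{n+3}+2,\qquad M=d(2\Lambda^n)^d,\qquad c=\frac1{2+8M}.
\]
Given a time $t$, a hull $H$ and a model $\hat\theta$, consider the following game from the state $x_t$. The dynamics are $x_{k+1}=\hat\theta z_k+v_k$ with $\|v_k\|\le(1+2M)\eps$. A play stops at the first $k$ with $z_k\notin MH$. A strategy is \emph{admissible} if all its plays that never stop have $J\le\gamma$. Its \emph{score} is the supremum of $\|x_k\|$ over all plays and all $k\ge\Lambda t$ up to and including the stopping time. An empty supremum is zero.

\begin{algorithm}[h]
\caption{Deterministic Data-Driven Control}\label{alg:det}
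\begin{algorithmic}[1]
\State Given $\eps$ and $\gamma$, repeat the following phase:
\State \quad Form $H$ from all data and choose any consistent $\hat\theta$
\State \quad Choose an admissible strategy whose score is within $1$ of the infimum (use $u=0$ if none is admissible)
\State \quad Apply it until a sample with $z_k\notin MH$ is recorded
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
Algorithm~\ref{alg:det} solves $(\theta,\eps,\gamma)$ for every plant with $\eps<c\,\eps^*(\theta)$ and $J^*(\theta,\eps/c)<\gamma$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:margin} at the level $\eps/c$ and scale the result by $1/2$. This gives a controller $\pi$ with inputs in $U/2$ for disturbances bounded by $(1+4M)\eps$. The constant of Lemma~\ref{lem:return} is then the $\Lambda$ above. Fix $t_0$ with $x_0^{\rm c}\in\cU_{t_0}$.

\noindent\textbf{Feasibility:} By \eqref{eq:error}, every play is, until it stops, a trajectory of $\theta$ with disturbances bounded by $(1+4M)\eps$. The continuation of Lemma~\ref{lem:return}, started at time $\max(t,t_0)$, is therefore admissible. For $t\ge t_0$, its score is at most a constant $r$ independent of the phase. Also by \eqref{eq:error}, the actual trajectory during a phase is a play.

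\noindent\textbf{Finitely Many Phases:} Suppose that there are infinitely many phases. Their last samples satisfy the hypothesis of Lemma~\ref{lem:growth}, and so does every subsequence of them. A phase that starts at $t\ge t_0$ and stops at $k\ge\Lambda t$ has $\|x_k\|\le r+1$. By Lemma~\ref{lem:growth}, this happens only finitely often.

The starting times thus satisfy $t_{j+1}\le\Lambda t_j$ for large $j$. Since $\rho(A)\le1$, we have $\|z_k\|_2\le C(1+k)^n$. All samples up to phase $j$ therefore have norm at most $C\Lambda^{nj}$. Lemma~\ref{lem:growth} gives the lower bound $c_0(2\Lambda^n)^j$, a contradiction.

In the last phase, $z_k\in MH$ forever, and $J\le\gamma$ by admissibility.
\end{proof}

\subsection{Exploration under Worst-Case Noise}
Algorithm~\ref{alg:det} loses the factor $c$ because it extrapolates a noisy model beyond the data. To remove this loss, we first make the hull cover a fixed fraction of $\cR_t$ in $t$ steps, for any $\eps<\eps^*$.

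Algorithm~\ref{alg:explore} has integer parameters $L$ and $G$. It adds the \emph{virtual samples} $(e_i/L,0)$, $i\le d$, to the record. They make $Z$ invertible, and they are valid samples if $\|\theta e_i\|\le L\eps$ for all $i$. Let $X_+$ contain the successors of the columns of $Z$. The \emph{candidates} are the matrices $(X_+-V)Z^{-1}$, where the columns of $V$ range over a fixed finite $1/G$-net of $\eps W$. Their number does not depend on the record. If all samples are valid, some candidate $\theta'$ satisfies
\begin{equation}\label{eq:net}
\|(\theta'-\theta)z\|\le d\,|z|_Z/G\quad\text{for all }z .
\end{equation}

\begin{algorithm}[h]
\caption{Exploration}\label{alg:explore}
\begin{algorithmic}[1]
\State Given $\eps,L,G,t$, add the virtual samples and set $\tau=1$
\State Repeat the following round, halting after $t$ steps in total:
\State \quad Compute $Z$ and $\varphi_i(x)=e_i^TZ^{-1}(x,0)$, $i\le d$
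\State \quad For each candidate $\theta'$ and each $i$, run a trial: apply $\tau$ inputs that maximize the final value of $|\varphi_i(x)|$ for the noise-free model $\theta'$ from the current state, then apply one zero input
\State \quad If all samples of the round have $|z|_Z\le2$, double $\tau$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:explore}
Let $\eps<\eps^*(\theta)$. Fix $r_0$, and fix $L$ such that the virtual samples are valid. There are $G$ and $C_*$ with the following property. Start Algorithm~\ref{alg:explore} at any time on a trajectory with $\|x_0\|\le r_0$ whose states so far have norm at most $b$. If $t\ge C_*(1+b)$, then for all disturbances the final hull satisfies
\begin{equation}\label{eq:cover}
C_*^{-1}\cR_t\subseteq H\subseteq C_*\cR_t .
\end{equation}
\end{lemma}

\begin{proof}
Call a completed round \emph{quiet} if it doubles $\tau$. No constant below depends on $b$.

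\noindent\textbf{Upper Inclusion:} The stable component of every state is bounded by a constant. By Lemma~\ref{lem:reach}, the components $x^{\rm c}$ of the states up to the start lie in $\cU_t$. The later states thus lie in $\cU_{2t}+\eps\cW_t+CW$. Doubling gives $H\subseteq C\cR_t$.

\noindent\textbf{Quiet Rounds:} We show that, for suitable $K$ and $G$,
\begin{equation}\label{eq:invariant}
\cR_\tau\subseteq KH\quad\text{at the start of every round.}
\end{equation}
Lemma~\ref{lem:margin}, with $\gamma=\infty$, gives $\eps\cW_\tau\subseteq\alpha\cU_\tau+CW$ for all $\tau$. The virtual samples give $|z|_Z\le L\|z\|_1$. Writing $h_i=\max_{\cU_\tau}\varphi_i$, we obtain
\begin{equation}\label{eq:noise}
\max_{\eps\cW_\tau}|\varphi_i|\le\alpha h_i+C_0 ,
\end{equation}
where $\alpha<1$ and $C_0$ do not depend on $K$ or $G$.

Consider a quiet round in which \eqref{eq:invariant} holds, where $K\ge1$ and $G\ge dK(2+2K)/\eps$. Take the trial with index $i$ and the candidate in \eqref{eq:net}. Let $z$ be the actual trajectory. Let $\tilde z$ be the noise-free trajectory of $\theta'$ from the same state, under any $\tau$ admissible inputs.

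The difference $\tilde z-z$ is a trajectory of $\theta$ from the origin, with inputs in $2U$ and disturbances $(\theta'-\theta)\tilde z_k-w_k$. Induction on $k$ gives, in turn,
\[
\tilde z_k-z_k\in2\cR_\tau,\quad|\tilde z_k|_Z\le2+2K,\quad\|(\theta'-\theta)\tilde z_k\|\le\frac\eps K .
\]
Under equal inputs, the noise-free final states of $\theta'$ and $\theta$ therefore differ by a point of $(\eps/K)\cW_\tau$. By \eqref{eq:invariant}, their values of $\varphi_i$ differ by at most $1$.

Since $\cU_\tau$ is symmetric, some input gives the noise-free plant a final value $|\varphi_i|\ge h_i$. The applied input thus gives it at least $h_i-2$. The actual final value is at most $2$, because the round is quiet. With \eqref{eq:noise}, this yields
\[
(1-\alpha)h_i\le4+C_0\quad\text{for every }i .
\]
By \eqref{eq:spanner}, \eqref{eq:noise} and $|(0,u)|_Z\le L\|u\|_1$, it follows that $\cR_\tau\subseteq K_0H$, where $K_0$ does not depend on $K$ or $G$. Enlarge $K_0\geq1$ so that $\cR_1\subseteq K_0H$ initially. Set $K=\kappa K_0$, and choose $G$ as above. Since $H$ only grows, \eqref{eq:invariant} follows by induction on the rounds.

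\noindent\textbf{Duration:} While the horizon is $\tau\le t$, the two preceding parts and \eqref{eq:spanner} give
\[
C^{-1}\vol\cR_\tau\le D\le C\vol\cR_t\le C(t/\tau)^{C}\vol\cR_\tau .
\]
Every completed round that is not quiet at least doubles $D$. At most $C(1+\log(t/\tau))\le C\sqrt{t/\tau}$ rounds therefore use this horizon, and each lasts at most $C\tau$ steps. Let $\bar\tau$ be the last horizon used. If $\bar\tau\le t$, summing over the dyadic horizons gives $t\le C\sqrt{t\bar\tau}$. In either case $\bar\tau\ge t/C$. The lower inclusion in \eqref{eq:cover} follows from \eqref{eq:invariant} and doubling.
\end{proof}

\subsection{Reaching the Threshold via Randomization}
After exploration, the data determine $\theta$ on $\cR_t$ up to an error that does not grow with $t$. A random guess among the plausible models then achieves any fixed accuracy on $\cR_t$, with a probability that does not decay with $t$. One such guess is enough.

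Fix a sequence $(\hat\eps_j,L_j,G_j,N_j)$ with $N_j\le j$, in which every quadruple of one positive rational and three positive integers occurs infinitely often. Put $t_j=2^{j!}$. The \emph{seed} is an array of independent standard Gaussian matrices $\theta_{j,i}\in\R^{n\times d}$, $i,j\ge1$. In Algorithm~\ref{alg:main}, a stage ends at once if the model or strategy that it asks for does not exist. Virtual samples are discarded at the end of their stage.

\begin{algorithm}[h]
\caption{Randomized Data-Driven Control}\label{alg:main}
\begin{algorithmic}[1]
\State Given $\gamma$ and the seed, run the stages $j=1,2,\dots$:
\State \quad Run Algorithm~\ref{alg:explore} with $(\hat\eps_j,L_j,G_j,t_j)$, and let $H$ be the final hull
\State \quad Let $\theta'$ be the first of $\theta_{j,1},\theta_{j,2},\dots$ with $\|x_+-\theta'z\|\le2\hat\eps_j$ on all real and virtual samples
\State \quad For the model $\theta'$ with disturbance bound $\hat\eps_j+1/N_j$, choose a strategy from the current state that ensures $J\le\gamma$ and $z_k\in N_jH$ at all times
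\State \quad Apply it until $\|x_{k+1}-\theta'z_k\|>\hat\eps_j+1/N_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every plant $\theta$ there is a set $E(\theta)$ of seeds, of probability one, with the following property. For every seed in $E(\theta)$, every $\eps<\eps^*(\theta)$ and every $\gamma>J^*(\theta,\eps)$, Algorithm~\ref{alg:main} solves $(\theta,\eps,\gamma)$.
\end{theorem}

\begin{proof}
We define $E(\theta)$ without reference to any trajectory, and then show that some stage never ends.

\noindent\textbf{Good Seeds:} Let $|\Delta|_j=\max\{\|\Delta z\|:z\in\cR_{t_j}\}$, where $\cR_{t_j}$ is formed with $\theta$ and $\hat\eps_j$. For an integer $P\ge1$, call stage $j$ \emph{$P$-good} if the first $\theta_{j,i}$ with $|\theta_{j,i}-\theta|_j\le P$ satisfies $|\theta_{j,i}-\theta|_j\le1/P$.

Consider the stages that use a given quadruple. Their balls of radius $P$ around $\theta$ lie in one bounded set, since $\cR_{t_j}\supseteq\cR_1$. On that set, the Gaussian density lies between two positive constants. The balls of radii $1/P$ and $P$ have volume ratio $P^{-2nd}$. These stages are thus $P$-good independently, with probabilities bounded away from zero.

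Let $E(\theta)$ be the event that, for every quadruple and every $P$, infinitely many stages with that quadruple are $P$-good. By the Borel--Cantelli lemma, it has probability one.

\noindent\textbf{Choice of Parameters:} Fix a seed in $E(\theta)$, an initial state and a disturbance sequence. If a stage never ends, the trajectory is eventually a play of its strategy. It is then bounded and has $J\le\gamma$. Suppose instead that every stage ends.

Take $\pi$ and $\eps_1$ from Lemma~\ref{lem:margin}, and a rational $\hat\eps\in(\eps,\eps_1)$. Choose $L$, $G$ and $C_*$ as in Lemma~\ref{lem:explore} for $\hat\eps$. Let $b_j\ge1$ be the least bound on the state norms up to the start of stage $j$. Exploration multiplies this bound by at most $Ct_j^n$, and the rest of the stage by at most $CN_j$. Thus $b_{j+1}\le Cjt_j^nb_j$, which gives $\log b_j=o(j!)$ and $t_j/b_j\to\infty$.

Consequently, \eqref{eq:cover} holds in all late stages with parameters $(\hat\eps,L,G)$. Lemma~\ref{lem:return} also applies at the end of their exploration, with time counted from the start of the stage. By \eqref{eq:return} and doubling, its continuation ensures $J\le\gamma$ and
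\begin{equation}\label{eq:safe}
z_k\in C_1\cR_{t_j}\subseteq C_1C_*H
\end{equation}
for all disturbances bounded by $\eps_1$. The constant $C_1$ does not depend on $j$ or $N_j$. Choose integers $N$ and $P$ with
\begin{gather*}
N\ge C_1C_*,\qquad\hat\eps+2/N\le\eps_1,\\
P\ge C_*\max\{3\hat\eps,\ 1/\hat\eps,\ N^2\}.
\end{gather*}

\noindent\textbf{A Stage That Never Ends:} Take a late $P$-good stage with quadruple $(\hat\eps,L,G,N)$. By \eqref{eq:cover}, every matrix that passes the test in line 3 is within $3\hat\eps C_*\le P$ of $\theta$ in $|\cdot|_j$. Every matrix within $1/P$ passes it. The selected model therefore satisfies $|\theta'-\theta|_j\le1/P$, and
\begin{equation}\label{eq:accurate}
\|(\theta'-\theta)z\|\le NC_*/P\le1/N\quad\text{for }z\in NH .
\end{equation}
Inside $NH$, a transition of $\theta'$ with disturbance at most $\hat\eps+1/N$ is thus a transition of $\theta$ with disturbance at most $\eps_1$. By induction on time, the continuation in \eqref{eq:safe} meets the requirements of line 4. Hence the algorithm finds a strategy.

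Conversely, \eqref{eq:accurate} shows that each actual transition from $NH$ has residual at most $\hat\eps+1/N$ for $\theta'$. By induction, the chosen strategy keeps $z_k\in NH$, and the test in line 5 is never triggered. This contradicts the assumption that every stage ends.
\end{proof}

Together with Corollary~\ref{cor:model}, Theorem~\ref{thm:main} solves Problem~\ref{prob} by a randomized controller, apart from the boundary cases $\eps=\eps^*$ and $\gamma=J^*$.

\begin{corollary}\label{cor:ae}
Fix $\gamma$ and a Borel probability measure on plants, which may be concentrated on $\{\rho(A)=1\}$. One deterministic controller solves $(\theta,\eps,\gamma)$ for almost every $\theta$ and all $\eps$ with $\eps<\eps^*(\theta)$ and $J^*(\theta,\eps)<\gamma$.
\end{corollary}

\begin{proof}
The condition defining $E(\theta)$ is jointly Borel in the plant and the seed. By Fubini's theorem, some seed lies in $E(\theta)$ for almost every $\theta$.
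\end{proof}

\subsection{Limits of Deterministic Control}
The exceptional plants in Corollary~\ref{cor:ae} cannot be removed. We show this for a repeated resonance of unknown frequency.

\begin{theorem}\label{thm:lower}
Let $n=4$ and $m=1$, with $\ell_\infty$-norms. There are $\eps>0$ and a compact one-parameter family of plants with $\inf\eps^*(\theta)>\eps$ such that no deterministic controller solves $(\theta,\eps,\infty)$ for the whole family. This holds even if the controller knows $\eps$ and the family.
\end{theorem}

\begin{proof}
For $|a|\le1$ and a scalar sequence $y$, define
\begin{align*}
g_k(a)&=y_{k+1}-ay_k+y_{k-1},\\
f_k(a)&=g_{k+1}(a)-ag_k(a)+g_{k-1}(a).
\end{align*}
The plant $\theta_a$ is the recursion $f_k(a)=u_k$, with state $x_k=(y_{k+1},Ny_k,Ny_{k-1},Ny_{k-2})$ and $N$ chosen below. Its characteristic polynomial is $(s^2-as+1)^2$.

For $N=1$, the adjoint recursion is $p_{k+1,i}=c_ip_{k,1}+p_{k,i+1}$, with $p_{k,5}=0$ and $\sum_i|c_i|\le8$. The mean of each $|p_{k,i}|$ is therefore at most $8$ times that of $|p_{k,1}|=|B^Tp_k|$. Scaling the state divides the last three entries of $p$ by $N$. Hence $\eps^*(\theta_a)\ge(1+24/N)^{-1}$.

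\noindent\textbf{Constants:} Put $\beta=10^{-6}$, $q=10^{-17}$ and $\bar a=2\cos(3/2)$. The solutions of $Y_{k+1}-\bar aY_k+Y_{k-1}=0$ are sinusoids whose frequency is an irrational multiple of $\pi$. Thus there are an integer $K$ and $\ell_0\in(0,1/400]$ with the following property:
\begin{itemize}
\item[(Z)] If $|Y_k|\le1/2$ and $|Y_{k+1}-\bar aY_k+Y_{k-1}|\le\ell_0$ for all $k$, then any $K$ consecutive indices include one with $|Y_k|\le q$.
\end{itemize}
Indeed, choose $K$ for the exact sinusoids with $q/2$ in place of $q$, and then take $\ell_0$ small. Set $\delta=q^2/K$ and $\eps=1-\delta$. Choose $N$ with $(1+24/N)^{-1}>\eps$. The family is given by $a\in[\bar a,\bar a+\ell_0]$.

\noindent\textbf{Two Identities:} The quantity
\[
V_k=y_kg_{k-1}(a)-y_{k-1}g_k(a)
\]
does not depend on $a$. Direct expansion gives
\begin{align}
V_{k+1}-V_k&=g_k(a)^2-y_kf_k(a),\label{eq:virial}\\
f_k(a)-f_k(a')&=(a'-a)\big(g_k(a)+g_k(a')\big).\label{eq:mismatch}
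\end{align}

\noindent\textbf{The Trajectory:} Fix a deterministic controller. We build a trajectory together with a shrinking closed interval $I$ of length $\ell$. Put
\[
\mu_k=\max_{a\in I}\max\{|g_k(a)|,|g_{k-1}(a)|\}.
\]
Comparing the endpoints of $I$ shows that
\begin{equation}\label{eq:ybound}
\ell\max\{|y_k|,|y_{k-1}|\}\le2\mu_k .
\end{equation}
Start with $I=[\bar a,\bar a+\ell_0]$, $y_1=\beta/\ell_0$ and $y_0=y_{-1}=y_{-2}=0$. Whenever $\ell\mu_k>1/4$, begin a new \emph{epoch}: replace $I$ by a subinterval of length $\beta/\mu_k$ that contains a maximizer. This leaves $\mu_k$ unchanged and multiplies $\ell$ by less than $4\beta$. By \eqref{eq:ybound}, every epoch starts with
\begin{equation}\label{eq:start}
\ell\mu_k=\beta,\qquad\ell\max\{|y_k|,|y_{k-1}|\}\le8\beta\mu_k .
\end{equation}

Given $u_k$, let $a_k$ minimize $\operatorname{sign}(u_k)f_k(a)$ over $I$, with $\operatorname{sign}0=1$. By \eqref{eq:mismatch}, this choice does not depend on $y_{k+2}$. Choose $y_{k+2}$ so that $f_k(a_k)=\delta u_k$. For any $a\in I$, this transition is explained by a disturbance in the first coordinate equal to
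\[
\big(f_k(a)-f_k(a_k)\big)-(1-\delta)u_k .
\]
The term in the first parentheses is zero or has the sign of $u_k$. Its modulus is at most $2\ell\mu_k\le1/2$. The disturbance is therefore at most $\eps$ in modulus.

The nested intervals have a common point $a$, and the whole trajectory is a closed-loop trajectory of $\theta_a$. Each completed epoch multiplies $\mu$ by more than $1/(4\beta)$. To prove that the state is unbounded, it suffices to show that every epoch ends.

\noindent\textbf{Initial Growth:} Count time from the start of an epoch. Let $\mu=\mu_0$, and let $a$ be a maximizer at that time. Choose an even $T$ with $1/200\le T\ell\le1/100$.

The norm $(s^2-ass'+s'^2)^{1/2}$ is preserved by the map $(s,s')\mapsto(as-s',s)$. It lies between $0.8$ and $1.8$ times the $\ell_\infty$-norm. Suppose that $k\le T$ and $\mu_i\le3\mu$ for all $0\le i<k$. Then \eqref{eq:mismatch} gives $|f_i(a)|\le\delta+6\ell\mu\le7\ell\mu$. Apply the invariant norm to the recursion for $g(a)$, and then, using \eqref{eq:start}, to the recursion for $y$. This gives
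\begin{gather*}
0.4\mu\le\max\{|g_k(a)|,|g_{k-1}(a)|\}\le2.4\mu,\\
\ell\max\{|y_k|,|y_{k-1}|\}\le(18\beta+0.03)\mu\le\mu/20 .
\end{gather*}
In particular $\mu_k\le3\mu$, so these bounds hold for all $k\le T$ by induction.

Since $|g_k(a_k)-g_k(a)|\le\ell|y_k|$, one of any two consecutive steps before $T$ has $g_k(a_k)^2\ge\mu^2/10$. By \eqref{eq:start}, $|V_0|\le16\beta\mu^2/\ell$. Summing \eqref{eq:virial} at $a=a_k$ yields
\[
V_T\ge\frac{\mu^2}{\ell}\Big(\frac1{4000}-16\beta-\frac{\delta}{2000\beta}\Big)\ge\frac{2q}{\ell^3}.
\]

\noindent\textbf{Termination:} Suppose that the epoch never ends. Then $\mu_k\le1/(4\ell)$ and $|y_k|\le1/(2\ell^2)$ for all $k$, so $V_k$ is bounded. Moreover, (Z) applies to $Y_k=\ell^2y_k$.

Consider $K$ consecutive steps that begin with $V\ge2q/\ell^3$. The terms $y_kf_k(a_k)$ in \eqref{eq:virial} lower $V$ by at most $K\delta/(2\ell^2)=q^2/(2\ell^2)$ in total. Hence $V_k\ge q/\ell^3$ throughout. At one of these steps $|y_k|\le q/\ell^2$, and the definition of $V_k$ gives
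\[
\frac{|g_k(a_k)|}{2\ell^2}\ge|y_{k-1}g_k(a_k)|\ge\frac q{\ell^3}-\frac q{4\ell^3}.
\]
Thus $g_k(a_k)^2\ge q^2/\ell^2$, and $V$ gains at least $q^2/(2\ell^2)$ over the $K$ steps. Repeating this argument from time $T$ shows that $V_k$ is unbounded, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} is qualitative, since its gap below $\eps^*$ is extremely small. It is compatible with Theorem~\ref{thm:main}: every seed fails on some plant, while each plant with $\eps<\eps^*$ is handled by almost every seed.
\end{remark}

\subsection{Complexity}
Algorithms~\ref{alg:det} and~\ref{alg:main} select strategies for infinite-horizon games, and the stage lengths $t_j$ grow very quickly. We make no claim about the cost of these selections, and we give no bound on the transient. The level $\gamma$ is supplied by the user. The choice $\gamma=\infty$ needs no prior knowledge, since $J^*<\infty$ whenever $\eps<\eps^*$.

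\section{EXAMPLES}\label{sec:examples}
Both examples use $\ell_\infty$-norms, and their thresholds are computed exactly from \eqref{eq:threshold}.

\begin{example}
Removing the damping from the example of \cite{zheng} gives
\[
A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Here $\bar h_U(p)=\|p\|_1/2$ and $\bar h_W(p)=\|p\|_1$, so $\eps^*=1/2$. A consistency set with this plant in its interior admits no global robust controller. Algorithm~\ref{alg:main} with $\gamma=\infty$ almost surely keeps the state bounded from every initial condition, for every $\eps<1/2$.
\end{example}

\begin{example}
Let $A$ be the upper Jordan block of size $n$ with eigenvalue $1$, and let $B=e_n$. Then $\cP$ is spanned by $e_n$, and $\eps^*=1$. An unknown chain of integrators of any length can thus be kept bounded, almost surely, under any noise level below the input bound acting on all its states.
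\end{example}

\section{CONCLUSIONS}\label{sec:concl}
Apart from boundary cases, execution data and a random seed recover the full range of plants, noise levels and prescribed worst-case average costs that a known model allows for global control with bounded inputs. Deterministic controllers recover a dimension-dependent fraction of the noise range, and they cannot recover all of it. Three questions remain open: whether this fraction can be made independent of the dimension, whether the threshold can be reached with tractable convex programs, and how large the learning transient must be.

\end{document}
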